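# A SHORT PROOF OF THE LASSO LIMIT THEOREMS FOR ARMA MODELS

Claude

*Autonomous unpublished manuscript*

Abstract: This note gives a short proof of the theorems of Chan, Ling and Yau (2020) on Lasso-penalized conditional least squares for ARMA models. As in that paper, the orders are fixed, the innovations are i.i.d. with finite variance, the true model is identifiable, the parameter set is compact and invertible, and the residuals use the infinite past. An exact identity for the residuals yields two deterministic inequalities, from which strong consistency, the Knight–Fu limit and the oracle property follow. No uniform law of large numbers, second derivative or argmin theorem is needed. The oracle theorem is proved with three corrections to its printed statement, and we show why each is required. The same inequalities cover the model with a unit root, where one further correction is required and the unit root coefficient may be left unrestricted.

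Key words and phrases: Adaptive Lasso, ARMA model, conditional least squares, oracle property, unit root.

## 1. Introduction

Choosing the lags of an ARMA model by an information criterion means fitting many candidate models. The Lasso of Tibshirani (1996) replaces this search by one penalized fit. For linear regression, Knight and Fu (2000) found its limit distribution, and Zou (2006) showed that adaptive weights give the oracle property of Fan and Li (2001). Wang, Li and Tsai (2007) treated regressions with autoregressive errors. Chen and Chan (2011) treated ARMA models through a linear regression in which the residuals of a long autoregression stand in for the innovations. Chan, Ling and Yau (2020), henceforth CLY, obtained the Knight–Fu limit and the oracle property for the penalized ARMA sum of squares itself.

The difficulty is that this criterion is not convex. CLY first prove consistency from a uniform law of large numbers, following Ling and McAleer (2010). They then expand the criterion to second order, taking the behavior of the score and the information matrix from Brockwell and Davis (1991). Finally, they apply an argmin theorem for convex processes, once for each type of penalty. The unit root model requires a new expansion. General theories leave the model-specific work to be done. For example, Kinoshita and Yoshida (2019) assume a large deviation inequality and a locally asymptotically quadratic criterion. For unpenalized ARMA estimation, the finite-sample bounds of Stamouli, Ziemann and Pappas (2024) assume quadratic identifiability.

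Our proof starts from the fact that the ARMA residuals are exactly those of a regression whose design matrix is a filtered version of one fixed design. Undoing the filter takes only $q$ lags. Hence a single sample covariance matrix bounds all the filtered designs from below, over the whole parameter set. This gives strong consistency and the $\sqrt n$ rate in one inequality. The first-order conditions then express the estimator as a fixed Lipschitz function of an asymptotically normal vector. The oracle theorem is the special case in which some limiting weights are infinite. In the stationary case, the only substantial outside results are the ergodic theorem, Doob's inequality and the martingale central limit theorem.

The separate ingredients are known, and our contribution is their combination. The residual identity was used by Kreiss (1987) to prove local asymptotic normality. Lower bounds for filtered designs are familiar in system identification as persistence of excitation; see Lai and Wei (1986) and Mareels and Gevers (1988). Comparing the criterion at the estimator and at the truth is the usual basic inequality; see Ziemann et al. (2023, Section 6). Exact zeros are obtained from first-order conditions, as in Fan and Li (2001), Zou (2006) and CLY. The Lipschitz property is that of the proximal map of Moreau (1965).

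Section 2 states the results for stationary models and explains the corrections to the printed oracle theorem. Section 3 treats the unit root model, and Section 4 concludes. The proofs are in the Appendix.

## 2. Lasso-Type Estimation of Stationary Models

Consider the model

$$y_t=\sum_{i=1}^p\phi_iy_{t-i}+\sum_{i=1}^q\psi_i\varepsilon_{t-i}+\varepsilon_t, \tag{2.1}$$

where the $\varepsilon_t$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. The parameter $\theta=(\phi_1,\dots,\phi_p,\psi_1,\dots,\psi_q)'$ ranges over a compact set $\Theta\subset\mathbb R^{p+q}$ whose interior contains the true value $\theta_0$. Put $\phi(z)=1-\sum_i\phi_iz^i$ and $\psi(z)=1+\sum_i\psi_iz^i$, and write $\phi_0(z)$ and $\psi_0(z)$ for the true polynomials.

**Assumption 1.** *(i) For every $\theta\in\Theta$, $\psi(z)$ has no zero in $|z|\le1$. (ii) $\phi_0(z)$ has no zero in $|z|\le 1$, the polynomials $\phi_0$ and $\psi_0$ are coprime, and $\deg\phi_0=p$ or $\deg\psi_0=q$.*

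CLY impose (ii) at every point of $\Theta$; we need it only at $\theta_0$. Let $\{y_t\}$ be the stationary solution of (2.1) at $\theta_0$, and let $B$ be the backshift operator. As in CLY, the presample observations are available, so the residuals are $\varepsilon_t(\theta)=\psi^{-1}(B)\phi(B)y_t$. Let $\hat\theta_n$ be any measurable minimizer over $\Theta$ of

$$L_n(\theta)=\sum_{t=1}^n\varepsilon_t^2(\theta)+\sum_i\lambda_{in}|\theta_i|, \tag{2.2}$$

where the weights $\lambda_{in}\in[0,\infty)$ may be random. Define

$$A=\{i:\theta_{i0}\ne0\},\qquad a_n=\max_{i\in A}\lambda_{in},\qquad \Omega=E[\nabla\varepsilon_t(\theta_0)\nabla\varepsilon_t(\theta_0)'],$$

with $a_n=0$ if $A$ is empty. The symbol $\to_L$ stands for convergence in distribution.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $a_n/n\to0$ a.s., then $\hat\theta_n\to\theta_0$ a.s.*

*(b) Suppose that $\lambda_{in}/\sqrt n\to_p\lambda_{i0}$ for constants $\lambda_{i0}\in[0,\infty]$ that are finite for $i\in A$. Then*

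$$\sqrt n(\hat\theta_n-\theta_0)\to_L\arg\min_u\{-2u'N+u'\Omega u+\pi(u)\},$$

*where $N\sim N(0,\sigma^2\Omega)$ and, with $\infty\cdot0=0$,*

$$\pi(u)=\sum_{i\in A}\lambda_{i0}\,\mathrm{sgn}(\theta_{i0})u_i+\sum_{i\notin A}\lambda_{i0}|u_i|.$$

*Moreover, $P(\hat\theta_{in}=0)\to1$ whenever $\lambda_{i0}=\infty$.*

This contains Theorem 1 of CLY, in which all the $\lambda_{i0}$ are finite.

For the oracle property, take the adaptive weights

$$\lambda_{in}=\frac{\lambda_n}{|\tilde\theta_{in}|},\qquad\text{where }\sqrt n(\tilde\theta_n-\theta_0)=O_p(1)\text{ and }P(\tilde\theta_{in}=0)\to0\text{ for all }i. \tag{2.3}$$

Any finite weight may be used when $\tilde\theta_{in}=0$. CLY assume that $\sqrt n(\tilde\theta_{in}-\theta_{i0})\to_L\xi_i$ with $P(\xi_i=0)=0$, which implies both conditions in (2.3).

Let $\hat\theta_n^o$ be a measurable minimizer of $L_n$ over a compact, possibly random, set $\Theta_n\subset\Theta$ such that

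$$P\big(\{\theta:\|\theta-\theta_0\|\le r/\sqrt n\}\subset\Theta_n\big)\to1\quad\text{for every }r>0. \tag{2.4}$$

One may take $\Theta$ itself, or its intersection with a ball of radius $\delta_n$ about $\theta_0$ or $\tilde\theta_n$, where $\sqrt n\delta_n\to\infty$. For shrinking balls, Assumption 1 is needed only at $\theta_0$, because $\Theta$ can then be taken to be a small ball about $\theta_0$. A subscript $A$ denotes the subvector or principal submatrix indexed by $A$.

**Theorem 2.** *Let Assumption 1, (2.3) and (2.4) hold. If $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$, then*

*(a) $P(\hat\theta^o_{in}=0\text{ for all }i\notin A)\to1$;*

*(b) $\sqrt n(\hat\theta^o_n-\theta_0)_A\to_LN(m,\sigma^2\Omega_A^{-1})$, where $m=-\frac12\lambda_0\,\Omega_A^{-1}(1/\theta_{i0})_{i\in A}$.*

When $\lambda_0=0$, this is the oracle property. CLY assert (a) only in that case. Theorem 2 also departs from their printed Theorem 2 in three places, where the printed version cannot hold.

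1. *The weights.* Their equation (2.4) reads $\lambda_{in}=\lambda_n/(\sqrt n|\tilde\theta_{in}|)$, whereas their proof, at their (A.4), uses the scaling of our (2.3). With the printed weights, their pilot estimator and $\lambda_0=0$, we have $\lambda_{in}/\sqrt n\to_p0$ for all $i$. Theorem 1(b) then gives a nonsingular normal limit. Hence $P(\hat\theta_{in}=0)\to0$ for $i\notin A$, contrary to (a).

2. *The neighborhood.* Their set $\{\|\theta\|\le\delta_n\}$, with $\delta_n\to0$, shrinks to the origin and must be recentered. If it is centered at $\theta_0$, then $\sqrt n\delta_n\to\infty$ is necessary. Otherwise $\sqrt n(\hat\theta_n^o-\theta_0)$ is bounded by a constant along a subsequence, which rules out (b).

3. *The mean.* Their mean is a subvector of $\lambda_0\Omega^{-1/2}(|\theta_{i0}|^{-1})_i$. For an AR(1) model with a positive coefficient and $\lambda_0>0$, this is positive, whereas the actual mean $m$ is negative. This correction does not affect the oracle case $\lambda_0=0$.

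## 3. Extension to Models with a Unit Root

Following CLY, write the nonstationary model as

$$w_t=cy_{t-1}+\sum_{i=1}^{p-1}\phi_i^*w_{t-i}+\sum_{i=1}^q\psi_i\varepsilon_{t-i}+\varepsilon_t, \tag{3.1}$$

where $y_t=y_{t-1}+w_t$ for $t\ge1$ and the true value of $c$ is zero. Now $\theta=(\phi_1^*,\dots,\phi^*_{p-1},\psi_1,\dots,\psi_q)'$ and $\phi^*(z)=1-\sum_i\phi_i^*z^i$.

**Assumption 2.** *The process $\{w_t:t\in\mathbb Z\}$ is a stationary ARMA$(p-1,q)$ process that, together with $\Theta$, satisfies the conditions of Section 2, including Assumption 1. The starting levels $y_s$, $s\le0$, are functions of $\{\varepsilon_t:t\le0\}$ with $Ey_s^2=O(1+|s|)$.*

The last condition allows zero starting levels, as well as backward continuation from a fixed $y_0$. Define $A$, $a_n$ and $\Omega$ from the model for $w_t$. The residuals are

$$\varepsilon_t(c,\theta)=\psi^{-1}(B)\{\phi^*(B)w_t-cy_{t-1}\}.$$

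Fix $\delta\in(0,\infty]$. Let $(\hat c_n,\hat\theta_n)$ minimize $\sum_{t=1}^n\varepsilon_t^2(c,\theta)+\sum_i\lambda_{in}|\theta_i|$ over real $c$ with $|c|\le\delta/n$ and over $\theta\in\Theta$. For $\delta=\infty$, the proof shows that a minimizer exists with probability tending to one. Let $\Pi_\delta(x)=\max\{-\delta,\min(x,\delta)\}$, and let $W$ be a standard Brownian motion.

**Theorem 3.** *Let Assumption 2 hold.*

*(a) If $a_n/n\to_p0$, then $\hat\theta_n\to_p\theta_0$.*

*(b) If the weights are as in Theorem 1(b), then the conclusions of Theorem 1(b) hold, and*

$$n\hat c_n\to_L\Pi_\delta\left(\phi_0^*(1)\frac{\int_0^1W\,dW}{\int_0^1W^2\,d\tau}\right).$$

CLY take $\delta$ finite and state this limit without $\Pi_\delta$. The truncation is necessary, because $|n\hat c_n|\le\delta$ while the ratio has unbounded support. Their limit does hold for $\delta=\infty$, that is, for the global minimizer, whose behavior they leave undetermined. For unpenalized estimation of this model, see Yap and Reinsel (1995) and Shin and Fuller (1998).

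**Theorem 4.** *Let Assumption 2, (2.3) and (2.4) hold, with $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$. If $(\hat c_n^o,\hat\theta_n^o)$ minimizes the same criterion over $|c|\le\delta/n$ and $\theta\in\Theta_n$, then $\hat\theta_n^o$ satisfies (a) and (b) of Theorem 2.*

This is Theorem 4 of CLY with the three corrections of Section 2.

## 4. Conclusion

All four theorems come from Lemma 1 below, which bounds the error of a global minimizer and linearizes the gradient. The lemma is deterministic, so a unit root adds only one column to the design. We have not treated growing orders or moving average roots that approach the unit circle.

## Appendix: Proofs

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. The letter $C$ denotes nonrandom constants that do not depend on $n$, $t$, $j$ or $\theta$. Besides the ergodic theorem, we use the following standard results.

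- *Doob's inequality.* A nonnegative submartingale $\{M_k\}$ satisfies $P(\max_{k\le n}M_k>x)\le EM_n/x$ for $x>0$.
- *The martingale central limit theorem* (Billingsley (1961), with the Cramér–Wold device). If $\{d_t\}$ is a stationary ergodic martingale difference sequence with finite covariance matrix $\Sigma$, then $n^{-1/2}\sum_{t=1}^nd_t\to_LN(0,\Sigma)$.
- *Donsker's theorem*, for Section 3 only. The process $n^{-1/2}\sum_{1\le t\le n\tau}\varepsilon_t$ converges weakly in $D[0,1]$ to $\sigma W(\tau)$.

### A.1. An exact regression

Write $1/\psi(z)=\sum_{j\ge0}\beta_j(\theta)z^j$. By compactness, there is $\rho\in(0,1)$ such that $|\psi(z)|\ge1/C$ for all $|z|\le1/\rho$ and $\theta\in\Theta$. Apply Cauchy's estimate to $1/\psi$, to its derivatives $-z^k/\psi^2$ with respect to $\psi_k$, and to $1/\psi-1/\psi_0=(\psi_0-\psi)/(\psi\psi_0)$. This gives

$$|\beta_j(\theta)|+\|\nabla\beta_j(\theta)\|\le C\rho^j,\qquad|\beta_j(\theta)-\beta_j(\theta_0)|\le C\rho^j\|\theta-\theta_0\|. \tag{A.1}$$

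Put $h=\theta-\theta_0$ and $z_t=(y_{t-1},\dots,y_{t-p},\varepsilon_{t-1},\dots,\varepsilon_{t-q})'$. Since $y_t=\theta_0'z_t+\varepsilon_t$,

$$\psi(B)\{\varepsilon_t(\theta)-\varepsilon_t\}=y_t-\theta'z_t-\varepsilon_t=-h'z_t.$$

Hence $\varepsilon_t(\theta)=\varepsilon_t-h'x_t(\theta)$, where $x_t(\theta)=\psi^{-1}(B)z_t$.

Let $e=(\varepsilon_1,\dots,\varepsilon_n)'$. Let $Z_j$ and $X(\theta)$ be the matrices with rows $z_{t-j}'$ and $x_t(\theta)'$, respectively, for $1\le t\le n$. The sum of squares in (2.2) is then

$$S(\theta)=\|e-X(\theta)h\|^2,\qquad X(\theta)=\sum_{j\ge0}\beta_j(\theta)Z_j. \tag{A.2}$$

Write $X=X(\theta_0)$, and define two quantities that do not depend on $\theta$:

$$K_n=\sum_{j\ge0}\rho^j\big(\|Z_j\|+\|Z_j'e\|\big),\qquad\mu_n=\text{the least eigenvalue of }\sum_{t=q+1}^nz_tz_t'.$$

**Lemma 1.** *If $K_n<\infty$, then every minimizer $\hat\theta_n$ of $L_n$ over $\Theta$ satisfies*

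$$\mu_n\|\hat\theta_n-\theta_0\|\le C(K_n+a_n), \tag{A.3}$$

*and every interior point $\theta$ of $\Theta$ satisfies*

$$\big\|\tfrac12\nabla S(\theta)+X'e-X'Xh\big\|\le C\big(K_n\|h\|+K_n^2\|h\|^2\big). \tag{A.4}$$

**Proof.** For any vector $v$, we have $v'z_t=v'x_t(\theta)+\sum_{k=1}^q\psi_kv'x_{t-k}(\theta)$. Take Euclidean norms over $q<t\le n$. The $\psi_k$ are bounded on $\Theta$, so the triangle inequality gives

$$\mu_n\|v\|^2\le C\|X(\theta)v\|^2\qquad\text{for all }\theta\in\Theta. \tag{A.5}$$

By (A.1), $\|X(\theta)\|+\|X(\theta)'e\|\le CK_n$. At $\theta=\hat\theta_n$, the inequality $L_n(\theta)\le L_n(\theta_0)$ and (A.2) therefore give

$$\|X(\theta)h\|^2\le2h'X(\theta)'e+\sum_{i\in A}\lambda_{in}|h_i|\le C(K_n+a_n)\|h\|.$$

Together with (A.5) for $v=h$, this proves (A.3).

By (A.1), the series for $X(\theta)h$ may be differentiated term by term. Its Jacobian is $G=\sum_jZ_j\{\beta_j(\theta)I+h\nabla\beta_j(\theta)'\}$, so

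$$\begin{aligned}-\tfrac12\nabla S(\theta)&=G'\{e-X(\theta)h\}\\&=X'e-X'Xh+(G-X)'e-(G-X)'X(\theta)h-X'\{X(\theta)-X\}h.\end{aligned}$$

Again by (A.1), both $G-X$ and $X(\theta)-X$ have the form $\sum_jZ_jM_j$ with $\|M_j\|\le C\rho^j\|h\|$. Thus $(G-X)'e$ has norm at most $CK_n\|h\|$, and each of the last two terms has norm at most $CK_n^2\|h\|^2$. This proves (A.4). ∎

**Lemma 2.** *Under Assumption 1:*

*(a) $K_n=O_p(\sqrt n)$, and $K_n/n\to0$ a.s.;*

*(b) $\Gamma=Ez_tz_t'$ is positive definite, and $\mu_n/n$ converges a.s. to its least eigenvalue;*

*(c) $X'X/n\to\Omega$ a.s., $\Omega$ is positive definite, and $N_n\equiv X'e/\sqrt n\to_LN(0,\sigma^2\Omega)$.*

**Proof.** (a) The vector $z_{t-j}$ is $\mathcal F_{t-1}$-measurable. Hence $Z_j'e=\sum_{t=1}^nz_{t-j}\varepsilon_t$ is a martingale in $n$, and $E\|Z_j'e\|^2=\sigma^2E\|Z_j\|^2\le Cn$. It follows that $EK_n\le C\sqrt n$. Since $\|Z_j\|$ is nondecreasing in $n$, $K_n$ is a submartingale. Doob's inequality gives $P(\max_{n\le2^k}K_n>\eta2^k)\le C2^{-k/2}/\eta$ for every $\eta>0$. By the Borel–Cantelli lemma, $K_n/n\to0$ a.s.

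(b) Suppose that $v'\Gamma v=0$. Then $v'z_t=\alpha(B)y_t+\gamma(B)\varepsilon_t=0$ a.s. for all $t$. Here $\alpha$ and $\gamma$ are polynomials without constant term, of degrees at most $p$ and $q$, whose coefficients are the entries of $v$. Applying $\phi_0(B)$ shows that $\alpha\psi_0+\gamma\phi_0=0$. By coprimality, $\alpha=k\phi_0$ and $\gamma=-k\psi_0$ for a polynomial $k$ with $k(0)=0$. If $k\ne0$, then $\deg\phi_0<p$ and $\deg\psi_0<q$, contrary to Assumption 1. Thus $v=0$. The convergence of $\mu_n/n$ follows from the ergodic theorem.

(c) The rows of $X$ are $x_t(\theta_0)'=-\nabla\varepsilon_t(\theta_0)'$, so $X'X/n\to\Omega$ a.s. by the ergodic theorem. Dividing (A.5) at $\theta_0$ by $n$ and using (b) shows that $\Omega$ is positive definite. Finally, $x_t(\theta_0)\varepsilon_t$ is a stationary ergodic martingale difference sequence with covariance matrix $\sigma^2\Omega$. ∎

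### A.2. The stationary model

**Proof of Theorem 1.** Part (a) is immediate from (A.3) and Lemma 2.

For (b), the same two results give $\hat u\equiv\sqrt n(\hat\theta_n-\theta_0)=O_p(1)$. With probability tending to one, $\hat\theta_n$ is therefore interior to $\Theta$ and has the signs of $\theta_0$ on $A$. We work on this event.

The one-sided partial derivatives of $L_n$ at its minimum give $-\partial_iS(\hat\theta_n)=\lambda_{in}s_i$, where $|s_i|\le1$, and $s_i=\mathrm{sgn}(\hat\theta_{in})$ if $\hat\theta_{in}\neq0$. At $\hat\theta_n$, the right side of (A.4) is $O_p(1)$. Dividing by $\sqrt n$ and using Lemma 2(c), we obtain

$$n^{-1/2}\lambda_{in}s_i=2(N_n-\Omega\hat u)_i+o_p(1)\qquad\text{for every }i. \tag{A.6}$$

The right side of (A.6) is $O_p(1)$. If $\lambda_{i0}=\infty$, it follows that $s_i\to_p0$. Since $|s_i|<1$ forces $\hat\theta_{in}=0$, the last assertion of the theorem holds. We may thus also assume that $\hat u$ lies in the subspace

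$$U=\{u:u_i=0\text{ whenever }\lambda_{i0}=\infty\}.$$

The function $\pi$ is finite and convex on $U$, and infinite elsewhere.

For each vector $g$, the function $V_g(u)=-2u'g+u'\Omega u+\pi(u)$ has a unique minimizer $F(g)$, and strong convexity gives

$$V_g(u)-V_g(F(g))\ge\{u-F(g)\}'\Omega\{u-F(g)\}.$$

Add the two instances $(g,u)=(g_1,F(g_2))$ and $(g_2,F(g_1))$. With $\Delta=F(g_1)-F(g_2)$, the result is $\Delta'\Omega\Delta\le\Delta'(g_1-g_2)$. Hence $F$ is Lipschitz.

Define $N_n^*$ by $N_{ni}^*=(\Omega\hat u)_i+\lambda_{i0}s_i/2$ if $\lambda_{i0}<\infty$, and $N^*_{ni}=N_{ni}$ otherwise. By (A.6), $N_n^*=N_n+o_p(1)$. For $i\in A$ we have $s_i=\mathrm{sgn}(\theta_{i0})$, and for $i\notin A$ we have $s_i\hat u_i=|\hat u_i|$. Therefore, for every $u\in U$,

$$\pi(u)-\pi(\hat u)\ge\sum_{i:\lambda_{i0}<\infty}\lambda_{i0}s_i(u_i-\hat u_i)=2(N_n^*-\Omega\hat u)'(u-\hat u).$$

This rearranges to $V_{N_n^*}(u)-V_{N_n^*}(\hat u)\ge(u-\hat u)'\Omega(u-\hat u)$. Thus $\hat u=F(N_n^*)$, and the continuous mapping theorem gives $\hat u\to_LF(N)$. ∎

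**Proof of Theorem 2.** For $i\in A$, $\lambda_{in}/\sqrt n\to_p\lambda_0/|\theta_{i0}|$. For $i\notin A$, $\lambda_{in}/\sqrt n=\lambda_n/|\sqrt n\tilde\theta_{in}|\to_p\infty$. Thus Theorem 1(b) applies, with $U=\{u:u_i=0\text{ for }i\notin A\}$. On $U$, the limiting criterion is

$$-2u_A'N_A+u_A'\Omega_Au_A+\lambda_0\sum_{i\in A}u_i/\theta_{i0},$$

which is minimized at $u_A=\Omega_A^{-1}N_A+m$. This proves (a) and (b) for every measurable choice of minimizer $\hat\theta_n$ over $\Theta$.

Since $\sqrt n(\hat\theta_n-\theta_0)=O_p(1)$, (2.4) gives $P(\hat\theta_n\in\Theta_n)\to1$. On that event, $\hat\theta_n^o$ is itself a minimizer over $\Theta$, so it has the same limiting properties. ∎

### A.3. The unit root model

**Proof of Theorem 3.** Let $z_t$, $\Gamma$ and $N_n$ be as in Section A.1, formed from the stationary process $w_t$. Put

$$\bar z_t=(y_{t-1}/\sqrt n,\ z_t')',\qquad\bar h=(\sqrt n\,c,\ (\theta-\theta_0)')'.$$

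Then $\varepsilon_t(c,\theta)=\varepsilon_t-\bar h'\psi^{-1}(B)\bar z_t$, so (A.2) holds for the parameter $(\sqrt n\,c,\theta)$. Write $\bar S$, $\bar X$, $\bar K_n$ and $\bar\mu_n$ for the corresponding quantities.

The proof of Lemma 1 used compactness only through (A.1) and the boundedness of the $\psi_k$, and neither involves $c$. Hence (A.3)–(A.5) hold for the barred quantities, with constants independent of $n$ and of the range of $c$. In particular, (A.4) holds for all real $c$ and interior $\theta$. If $\bar\mu_n>0$, then (A.5) shows that $\bar S\to\infty$ as $|c|\to\infty$, uniformly on $\Theta$, so a minimizer exists.

It remains to find the analogue of Lemma 2. Since $Ey_s^2\le C(1+|s|)$ for all $s$, we have $E\|\bar z_{t-j}\|^2\le C(1+j)$ for $1\le t\le n$. As in Lemma 2(a), $E\bar K_n\le C\sqrt n$.

Let $R_t=\sum_{s=1}^t\varepsilon_s$, $Q_n=n^{-2}\sum_{t=1}^nR_{t-1}^2$ and $H_n=n^{-1}\sum_{t=1}^nR_{t-1}\varepsilon_t$. Since $2nH_n=R_n^2-\sum_{t=1}^n\varepsilon_t^2$, Donsker's theorem gives

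$$(Q_n,H_n)\to_L\sigma^2\Big(\int_0^1W^2\,d\tau,\ \int_0^1W\,dW\Big). \tag{A.7}$$

We use the Beveridge–Nelson decomposition; see Phillips and Solo (1992). If $\eta_t=\sum_{j\ge0}b_j\varepsilon_{t-j}$ with geometrically decaying $b_j$, then comparing coefficients shows that

$$\eta_t=b\varepsilon_t+\zeta_{t-1}-\zeta_t,\qquad b=\sum_jb_j,\qquad\zeta_t=\sum_{j\ge0}\Big(\sum_{k>j}b_k\Big)\varepsilon_{t-j}.$$

Summation by parts gives

$$\sum_{t=1}^nR_{t-1}\eta_t=bnH_n+\sum_{t=1}^n\varepsilon_t\zeta_t-R_n\zeta_n=O_p(n). \tag{A.8}$$

This applies to every coordinate of $z_t$ and of $\psi_0^{-1}(B)z_t$.

Put $\kappa=\phi_0^*(1)\neq0$. For $t\ge1$, we claim that

$$y_{t-1}=\psi_0(1)R_{t-1}/\kappa+r_t,\qquad\psi_0^{-1}(B)y_{t-1}=R_{t-1}/\kappa+\tilde r_t, \tag{A.9}$$

where $r_t$ and $\tilde r_t$ are $\mathcal F_{t-1}$-measurable and bounded in $L^2$. The first relation follows by summing the decomposition of $\eta_t=w_t$. For the second, write

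$$\psi_0^{-1}(B)y_{t-1}-y_{t-1}/\psi_0(1)=\sum_j\beta_j(\theta_0)(y_{t-1-j}-y_{t-1}).$$

The $j$th difference is a sum of $j$ values of $-w$ if $j<t$, and involves only time indices of modulus at most $j$ otherwise. Its $L^2$ norm is thus at most $C(1+j)$, and the claim follows from (A.1).

By (A.8), (A.9), the Cauchy–Schwarz inequality and Lemma 2 applied to $w_t$,

$$\frac1n\sum_{t=q+1}^n\bar z_t\bar z_t'=\begin{pmatrix}\psi_0(1)^2Q_n/\kappa^2&0\\0&\Gamma\end{pmatrix}+o_p(1),$$

$$\frac{\bar X'\bar X}{n}=\begin{pmatrix}Q_n/\kappa^2&0\\0&\Omega\end{pmatrix}+o_p(1),\qquad\frac{\bar X'e}{\sqrt n}=\begin{pmatrix}H_n/\kappa\\N_n\end{pmatrix}+o_p(1). \tag{A.10}$$

The last relation uses $E(\sum_{t=1}^n\tilde r_t\varepsilon_t)^2\le Cn$. The limit of $Q_n$ in (A.7) is a.s. positive, so $P(\bar\mu_n>0)\to1$ and $n/\bar\mu_n=O_p(1)$. Part (a) now follows from (A.3).

Under the conditions of (b), (A.3) gives $n\hat c_n=O_p(1)$ and $\hat u=O_p(1)$. By (A.4) and (A.10), the first-order conditions in $\theta$ are again (A.6). The rest of the proof of Theorem 1(b) applies without change.

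The first coordinate of (A.4) gives

$$D_n\equiv-\frac1{2n}\frac{\partial\bar S}{\partial c}(\hat c_n,\hat\theta_n)=\frac{H_n}{\kappa}-\frac{Q_n}{\kappa^2}\,n\hat c_n+o_p(1).$$

Optimality requires $D_n=0$ if $|n\hat c_n|<\delta$, $D_n\ge0$ if $n\hat c_n=\delta$, and $D_n\le0$ if $n\hat c_n=-\delta$. In all three cases, provided that $Q_n>0$,

$$n\hat c_n=\Pi_\delta\big(n\hat c_n+\kappa^2D_n/Q_n\big)=\Pi_\delta\big(\kappa H_n/Q_n+o_p(1)\big).$$

The limit of $n\hat c_n$ now follows from (A.7). ∎

**Proof of Theorem 4.** Repeat the proof of Theorem 2, with Theorem 3(b) in place of Theorem 1(b). ∎
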